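# THE φ-MIXING RATE AT WHICH NONSTATIONARY EMPIRICAL PROCESSES FOLLOW THEIR GAUSSIAN COUNTERPARTS

Claude

*Autonomous unpublished manuscript*

*Consider empirical processes, with bounded weights, of a φ-mixing array of random variables (rv's) on [0, 1]. Suppose that the Gaussian processes with the same covariances converge to a continuous limit. If $\phi(i)=O((\log\log i)^{-1/2})$, the empirical processes converge to that limit. For every nonincreasing rate not of this order, the implication fails for a nonstationary sequence of uniform rv's.*

## 1. Introduction

This section describes the problem and proves a lemma on conditional means. Section 2 derives a Bernstein-type inequality in terms of the true variance of a sum. Section 3 contains the convergence theorem and the main result, an example showing that its mixing rate cannot be improved.

Let $X_{1N},\dots,X_{nN}$ have cdfs $F_{iN}$ on $[0,1]$, where $n=n_N\to\infty$. Let $\phi_N(i)$ be the least number such that

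$$|P(AB)-P(A)P(B)|\le\phi_N(i)P(A)\tag{1}$$

for all $s$, all $A\in\sigma(X_{jN},j\le s)$ and all $B\in\sigma(X_{jN},j\ge s+i)$. For constants $c_{iN}$ put

$$L_N(t)=\sum_{i=1}^n c_{iN}\big(I(X_{iN}\le t)-F_{iN}(t)\big).$$

We call the weights *bounded* if

$$\max_i|c_{iN}|=O(n^{-1/2}).\tag{2}$$

The *Gaussian counterpart* $G_N$ is the zero-mean Gaussian process with the covariance of $L_N$. Its increment variances are at most a multiple of the increments of $\sum_iF_{iN}$, so by Kolmogorov's criterion it has a version in $D=D[0,1]$. We ask when

$$G_N\to_{\mathcal L}L\ \text{ in }D,\qquad P(L\in C[0,1])=1,\tag{3}$$

implies

$$L_N\to_{\mathcal L}L\ \text{ in }D.\tag{4}$$

Withers [15, Theorem 4] proved (4) for bounded weights when $\sum\phi_N(i)=O(1)$ and $\sum i^2\phi_N(i)=O(n^d)$ for some $d<1$. He also assumed convergence of the covariances and regularity of the averaged marginals. These hypotheses imply (3); see Note 2. His mixing rate thus has two tasks: to control the covariance, and to pass from the covariance to the process.

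We determine exactly what the second task requires. For bounded weights and a nonincreasing bound $\phi_N\le\phi$, (3) implies (4) for all arrays if and only if

$$\phi(i)=O\big((\log\log i)^{-1/2}\big).\tag{5}$$

Beyond this rate, two arrays can have the same marginals and the same covariance functions, while one empirical process converges and the other has supremum tending to infinity. The examples are nonstationary. We make no claim that (5) is needed for stationary sequences, and we do not study the converse implication from (4) to (3).

Until Section 3 we work with one row $X_1,\dots,X_n$. Let $Z_i$ be a function of $X_i$, and suppose that for some integer $m\ge1$

$$\phi(m)\le\varepsilon,\qquad EZ_i=0,\qquad m|Z_i|\le\eta.\tag{6}$$

Put $Z_i=0$ for $i>n$ and $\mathcal F_s=\sigma(X_i,i\le s)$. Write $\|\cdot\|_p$ for the $L^p$ norm and $\|\cdot\|=\|\cdot\|_2$. For an interval $I$ of integers let

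$$S(I)=\sum_{i\in I}Z_i,\qquad v(I)=\max\{\|S(I')\|:I'\subset I\text{ an interval}\},\qquad S=S[1,n].$$

The letter $K$ denotes absolute constants, not always the same. If an event $B$ and a real rv $T$ depend only on $(X_i,i\ge s+m)$, then (1) gives, almost surely,

$$|P(B|\mathcal F_s)-P(B)|\le\varepsilon,\qquad|E(T|\mathcal F_s)-ET|\le2\varepsilon\|T\|_\infty.\tag{7}$$

**LEMMA 1.** *Suppose (6) holds with $\varepsilon\le1/192$, and let $v=v([1,n])$. Then for $0\le s\le n$, almost surely,*

(a) $P(\max_t|S(s,t]|>6v+2\eta\mid\mathcal F_s)\le3/8$;

(b) $|E(S[s+m,n]\mid\mathcal F_s)|\le24\varepsilon(v+\eta)$;

(c) $v\le4\|S\|+16\eta$.

**PROOF.** Assume $v>0$ and put $R_t=S(t,n]$. Since $|R_t-R_{t+m-1}|\le\eta$, Chebyshev's inequality and (7) give

$$P(|R_t|>2v+\eta\mid\mathcal F_t)\le\tfrac14+\varepsilon\le\tfrac12.$$

Let $u=s+m-1$. Let $\tau$ be the first $t>u$ with $|S(u,t]|>6v+\eta$, and $\tau=\infty$ if there is none. On $\{\tau=t\}$, the conditional probability given $\mathcal F_t$ that $|R_u|>4v$ is at least $\frac12$. Hence $P(\tau<\infty)\le\frac18$. By (7), $P(\tau<\infty|\mathcal F_s)\le\frac38$, which gives (a).

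Let $\beta=\max_t\|E(R_{t+m-1}|\mathcal F_t)\|_\infty$. Write $R_u=T+R'$, where $R'=R_{\tau+m-1}I(\tau<\infty)$. Then $|T|\le6v+2\eta$, and $T$ depends only on $(X_i,i\ge s+m)$. Conditioning on $\mathcal F_t$ on each event $\{\tau=t\}$ gives

$$|E(R'|\mathcal F_s)|\le3\beta/8,\qquad|ER'|\le\beta/8.$$

Since $ER_u=0$, (7) yields $\beta\le2\varepsilon(6v+2\eta)+\beta/2$. This gives (b).

By (b), $|E(R_s|\mathcal F_s)|\le\lambda:=v/8+2\eta$. Therefore $\|S\|^2\ge\|S[1,s]\|^2-2\lambda\|S[1,s]\|$, and so $\|S[1,s]\|\le\|S\|+2\lambda$. Thus $v\le2\|S\|+4\lambda$, which gives (c). ∎

We shall also apply the lemma after multiplying the $Z_i$ by constants, in particular after replacing them by zero outside an interval. Part (a) is the Ottaviani-type argument of Peligrad [9]. The useful feature of (b) is that it is linear in $\varepsilon$, whereas the usual covariance inequality gives $\varepsilon^{1/2}$.

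## 2. A moment inequality and a C.L.T. for bounded rv's

**THEOREM 1.** *There is an absolute constant $\gamma_0>0$ such that, if (6) holds with $\varepsilon\le\gamma_0$, then for all $p\ge1$*

$$\|S\|_p\le Kp^{K\varepsilon^2}\big(p^{1/2}\|S\|+p\eta\big).\tag{8}$$

The proof rests on the fact that variances are nearly additive over $2^J$ consecutive pieces when $\varepsilon^2J$ is small.

**LEMMA 2.** *There is an absolute constant $\gamma_0\in(0,1/192]$ with the following property. Let $J\ge1$ be an integer and $k=2^J$. Suppose (6) holds with $\varepsilon J^{1/2}\le\gamma_0$ and $\eta\le\gamma_0$. If $I_1,\dots,I_k$ are consecutive intervals with $\|S(I_a)\|\ge1$ and $v(I_a)\le3$, then*

$$\|S(I_1\cup\dots\cup I_k)\|^2\ge k/2.$$

**PROOF.** Put $W_a=S(I_a)$, with $I_a$ empty for $a\notin[1,k]$, and $W(a,b]=W_{a+1}+\dots+W_b$. Let

$$B=\max_{0\le a<b\le k}\|W(a,b]\|^2/(b-a)\ge1.$$

A union $\Delta$ of at most $l$ consecutive pieces satisfies

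$$v(\Delta)\le(Bl)^{1/2}+6\le7(Bl)^{1/2}.\tag{9}$$

We show that for every run of $l$ consecutive pieces

$$\Big|\,\big\|\sum W_a\big\|^2-\sum\|W_a\|^2\Big|\le K\gamma_0Bl.\tag{10}$$

Then $B\le9+K\gamma_0B$. For small $\gamma_0$ this gives $B\le18$, and (10) with $l=k$ proves the lemma.

*Reduction to one cut.* Replace $Z_i$ by zero outside the run, which preserves (9). Put

$$\Gamma(h)=h^{-1}\sum_{a\in\mathbb Z}\|W(a,a+h]\|^2.$$

Then $\Gamma(1)=\sum\|W_a\|^2$, and $\Gamma(h)\to\|\sum W_a\|^2$ as $h\to\infty$. Also

$$\Gamma(2h)-\Gamma(h)=h^{-1}\sum_aE\big(W(a-h,a]\,W(a,a+h]\big).$$

So the difference in (10) is $\sum_a\sum_{j\ge0}EU_jV_j$, where

$$U_j=2^{-j/2}W(a-2^j,a],\qquad V_j=2^{-j/2}W(a,a+2^j].$$

Only the $l-1$ cuts $a$ inside the run contribute, and $U_jV_j=2^{J-j}U_JV_J$ for $j\ge J$. It therefore suffices to prove, for each such $a$, that

$$\sum_{j=0}^J|EU_jV_j|\le K\gamma_0B.\tag{11}$$

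Let $s$ be the right end of $I_a$. Let $V_j'$ be $V_j$ without the terms with $s<i<s+m$, and let $\xi_j=E(V_j'|\mathcal F_s)$. The rv $U_j$ is $\mathcal F_s$-measurable, $\|U_j\|\le B^{1/2}$, and $|V_j-V_j'|\le2^{-j/2}\eta$. Hence

$$\sum_0^J|EU_jV_j|\le4\eta B^{1/2}+\big((J+1)B\big)^{1/2}\Big(E\sum_0^J\xi_j^2\Big)^{1/2}.$$

Thus (11) follows from

$$\sum_0^J\xi_j^2\le K\varepsilon^2B\quad\text{almost surely}.\tag{12}$$

*Proof of (12).* Fix a unit vector $(x_0,\dots,x_J)$ and put $y_j=\sum_{q=j}^J2^{-q/2}x_q$. Young's convolution inequality gives $\sum2^jy_j^2\le12$. In particular $|y_j|\le4$ and $\sum|y_j|\le12$.

Let $A_0=I_{a+1}$. For $1\le j\le J$ let $A_j$ be the union of the $I_b$ with $a+2^{j-1}<b\le a+2^j$. Put $Z_i'=y_jZ_i$ on $A_j$ and $Z_i'=0$ elsewhere, and let primes refer to this sequence. Then

$$\sum x_jV_j'=S'[s+m,n],\qquad m|Z_i'|\le4\eta.$$

Suppose we know that $v'([1,n])\le KB^{1/2}$. Then Lemma 1(b) gives $|\sum x_j\xi_j|\le K\varepsilon B^{1/2}$ almost surely. Taking $x$ in a countable dense subset of the sphere gives (12).

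To bound $v'$, form $Z''$ from $Z'$ by setting the first $m-1$ terms of each $A_j$ equal to zero (all its terms, if it has fewer). This changes any partial sum by at most $12\eta$. For a union $\Delta$ of consecutive $A_j$ put

$$\eta_\Delta=\eta\max_{A_j\subset\Delta}|y_j|,\qquad Q(\Delta)=v''(\Delta)^2+\eta_\Delta^2,$$

ignoring empty $A_j$. If $\Delta'$ is another such union immediately following $\Delta$, then $Z''$ vanishes on the first $m-1$ indices of $\Delta'$. Lemma 1(b) therefore gives

$$v''(\Delta\cup\Delta')^2\le v''(\Delta)^2+v''(\Delta')^2+48\varepsilon\,v''(\Delta)\big(v''(\Delta')+\eta_{\Delta'}\big).$$

Consequently $Q(\Delta\cup\Delta')\le(1+48\varepsilon)(Q(\Delta)+Q(\Delta'))$.

The sets $A_j$ can be merged pairwise in $\lceil\log_2(J+1)\rceil\le2J^{1/2}$ rounds. By (9), $Q(A_j)\le50\cdot2^jy_j^2B$. Hence

$$v''([1,n])^2\le e^{96\gamma_0}\sum_j50\cdot2^jy_j^2B\le1200B.$$

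So $v'([1,n])\le KB^{1/2}$, as required. ∎

**LEMMA 3.** *Suppose (6) holds with $\varepsilon\le\gamma_0$, and let $p\ge1$. Then $[1,n]$ can be cut into at most $p$ intervals $I$, each satisfying*

$$v(I)\le Kp^{K\varepsilon^2}\big(p^{-1/2}\|S\|+\eta\big).$$

**PROOF.** First let $k=2^J$ with $J\ge1$ and $\varepsilon^2J\le\gamma_0^2$. Given an interval $I$ with $v(I)>0$, put $x=\max(2k^{-1/2}v(I),\eta/\gamma_0)$. Moving from the left, close a piece as soon as its sum has norm at least $x$. Every piece, including a final incomplete one, has $v\le2x+2\eta\le3x$.

If there were $k$ complete pieces, Lemma 2 applied to $Z_i/x$ would give $v(I)^2\ge kx^2/2\ge2v(I)^2$, which is impossible. So $I$ has been cut into at most $k$ pieces, each with

$$v\le6k^{-1/2}v(I)+3\eta/\gamma_0.$$

For $p\ge2$, write $\lfloor\log_2p\rfloor$ as a sum of $R\le1+K\varepsilon^2\log p$ such integers $J$, and apply this step successively to all pieces. We obtain at most $p$ intervals, each with

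$$v\le6^R\big((2/p)^{1/2}v([1,n])+\eta/\gamma_0\big).$$

Lemma 1(c) completes the proof, and also covers the case $p<2$. ∎

**PROOF OF THEOREM 1.** Let $w$ be the bound in Lemma 3 and put $y=6w+3\eta$. Consider a piece $I$ that starts at $s+1$. Apply Lemma 1(a) at the successive times at which the partial sum over $I$ has moved by more than $6w+2\eta$ since the preceding such time. Each move has size at most $y$, so

$$P(|S(I)|>ry\mid\mathcal F_s)\le(3/8)^r,\qquad r=0,1,\dots.$$

Hence

$$E\big(e^{|S(I)|/(2y)}\mid\mathcal F_s\big)\le\sum_{r\ge0}e^{(r+1)/2}(3/8)^r\le e^2.$$

Conditioning successively on the pieces gives $Ee^{|S|/(2y)}\le e^{2p}$. Since $x^p\le(p/e)^pe^x$ for $x\ge0$, we get $\|S\|_p\le2epy$, which is (8). ∎

**COROLLARY 1.** *Suppose row $N$ satisfies (6) with $\varepsilon_N\to0$ and $\eta_N\to0$, and that its sum $S_N$ has $ES_N^2\to T<\infty$. Then $S_N\to_{\mathcal L}N(0,T)$.*

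**PROOF.** Fix $p$ and take the pieces of Lemma 3. For large $N$ they have $v\le w=K(p^{-1/2}\|S_N\|+\eta_N)$. Let $W_a$ be the sum over the $a$th piece with its first $m-1$ terms removed. Then $|S_N-\sum W_a|\le p\eta_N\to0$.

By Lemma 1(b), $EW_aW_b\to0$ for $a\ne b$, so $\sum EW_a^2\to T$. By (7), the characteristic function of $\sum W_a$ differs from the product of those of the $W_a$ by at most $4p\varepsilon_N$. By Theorem 1, $\sum E|W_a|^3\le Kpw^3$. Lyapunov's estimate now gives

$$\limsup_N\big|Ee^{iuS_N}-e^{-u^2T/2}\big|\le K|u|^3T^{3/2}p^{-1/2}.$$

Let $p\to\infty$. ∎

**NOTE 1.** Central limit theorems for φ-mixing arrays without a rate are known (Utev [14]), as are moment inequalities with constants depending on $p$ (Peligrad [9]; see [7, Theorem 6.17]). Corollary 1 is included for completeness. What we need from Theorem 1 is the Gaussian order $p^{1/2}$ throughout the range $\varepsilon^2\log p=O(1)$. Note 4 shows that this range is best possible.

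Comparing variances at successive dyadic scales goes back to Ibragimov [6]. Cutting a nonstationary sum into pieces of prescribed variance is used by Hafouta [5]. Inequality (12) treats all scales together, so that $J$ scales cost $\varepsilon J^{1/2}$ in place of the $\varepsilon^{1/2}J$ obtained by treating them separately.

## 3. Empirical processes

Theorem 2 gives the sufficient condition, Theorem 3 the counterexample, and Corollary 2 combines them. We write $w(x,\delta)=\sup_{|s-t|\le\delta}|x(s)-x(t)|$, and $W^0$ for the Brownian bridge.

**THEOREM 2.** *Suppose that for some positive integers $m_N$*

$$\phi_N(m_N)=O\big((\log\log n)^{-1/2}\big),\qquad m_N\max_i|c_{iN}|\log n\to0.\tag{13}$$

*Then (3) implies (4).*

**NOTE 2.** This contains Theorems 4 and 5 of Withers [15]. In both, (2) holds, the covariances converge, and $\sum\phi_N(i)=O(1)$. So (13) holds with $m_N=\lceil n^{1/4}\rceil$.

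By (1), the increment variances of $G_N$ are then at most a fixed multiple of the increments of $n^{-1/2}\sum|c_{iN}|F_{iN}$. These functions are bounded, and are asymptotically equicontinuous by his condition (13) and the Cauchy–Schwarz inequality. Dudley's entropy bound then gives (3).

**NOTE 3.** For stationary sequences, Billingsley's condition $\sum i^2\phi(i)^{1/2}<\infty$ [2] was weakened by Sen [11], Withers [15] and others. Shao and Yu [12] work with the ρ-mixing rate $\sum\rho(2^i)<\infty$, which follows from $\sum\phi(2^i)^{1/2}<\infty$.

For nonstationary arrays, Palm and Nagler [8] compare empirical processes with their Gaussian counterparts under polynomial β-mixing and bracketing conditions. Scholze and Steland [10] treat polynomial strong mixing. These two papers allow more general index classes and weaker types of mixing than we do, but need much faster rates. The use of a Gaussian hypothesis through majorizing measures follows Andersen, Giné, Ossiander and Zinn [1], who treat independent rv's.

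**PROOF OF THEOREM 2.** We use two facts about a finite zero-mean Gaussian family $(\zeta_u)_{u\in T}$, with $d(u,u')=\|\zeta_u-\zeta_{u'}\|$.

(i) (Talagrand [13, Theorem 2.4.1].) There are sets $T_l\subset T$, with $|T_0|=1$ and $|T_l|\le2^{2^l}$, such that $\sum_{l\ge0}2^{l/2}d(u,T_l)\le KE\max|\zeta_{u'}|$ for every $u$.

(ii) (Fernique [4].) If $P(\max|\zeta_u|>x)\le\frac14$, then $E\max|\zeta_u|\le Kx$.

By (3) the covariances converge. Corollary 1 and the Cramér–Wold device then give convergence of the finite-dimensional distributions of $L_N$ to those of $L$.

Put $c=\max_i|c_{iN}|$, which we may assume positive, and $\eta=m_Nc$. By (13), for large $N$ the factor $p^{K\varepsilon^2}$ in (8) is bounded over $1\le p\le60\log n$. Constants depending on this bound are denoted by $K'$.

*Discretization.* Let $H=\sum_iF_{iN}$. Form a grid $0=t_0<\dots<t_r=1$ from the multiples of $1/n$ and the points $\inf\{t\in[0,1]:H(t)\ge l/n\}$, $1\le l\le n^2$. Then $r\le n^2+n$ and $H(t_{j+1}-)-H(t_j)\le1/n$.

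The number $\nu_j$ of observations in $(t_j,t_{j+1})$ has $E\nu_j\le1/n$ and $E\nu_j^2\le nE\nu_j\le1$. Theorem 1 with $p=\log n$ gives

$$E\max_j\nu_j\le r^{1/p}\max_j\|\nu_j\|_p\le K'm_N\log n.$$

For $t_j\le t<t_{j+1}$ we have $|L_N(t)-L_N(t_j)|\le c(\nu_j+1)$. So the expected maximal error in rounding down to the grid is at most $K'\eta\log n$.

*Chaining.* Fix $\delta>0$ and let $n\ge\max(3,1/\delta)$. Let $T$ be the set of pairs $u=(s,t)$ of grid points with $|s-t|\le2\delta$, so that $|T|\le n^5$. Put

$$Y_u=L_N(t)-L_N(s),\qquad\zeta_u=G_N(t)-G_N(s).$$

By Theorem 1,

$$\|Y_u-Y_{u'}\|_p\le K'\big(p^{1/2}d(u,u')+p\eta\big),\qquad1\le p\le60\log n.\tag{14}$$

Let $l^*$ be the least $l$ with $2^{2^l}\ge n^5$. Let $\pi_lu$ be a point of $T_l$ nearest to $u$ for $l<l^*$, and let $\pi_{l^*}u=u$. For $1\le l\le l^*$ put $p_l=2^{l+2}\le60\log n$.

Let $R$ be the largest ratio, over $u$ and $l$, of $|Y_{\pi_lu}-Y_{\pi_{l-1}u}|$ to its bound in (14) with $p=p_l$. There are at most $2^{2^{l+1}}$ such increments at level $l$. Markov's inequality gives

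$$P(R>x)\le\sum_{l\ge1}(2/x^2)^{2^{l+1}},\qquad x\ge2,$$

so $ER\le K$.

Now sum along each chain, using (i) and $\sum p_l\le K\log n$. Since $Y_u=0$ for diagonal pairs, this bounds $E\max|Y_u|$. Adding the rounding error, we obtain

$$Ew(L_N,\delta)\le K'\big(E\max_T|\zeta_u|+\eta\log n\big).$$

We have $\max|\zeta_u|\le w(G_N,2\delta)$. By (3), (ii) and (13), the right side tends to zero as $N\to\infty$ and then $\delta\to0$. Theorems 15.1 and 15.5 of [2] give (4). ∎

**THEOREM 3.** *Let $n=n_N\to\infty$ and $c_{iN}=n^{-1/2}$. Let $\varepsilon_N>0$ satisfy*

$$\varepsilon_N\to0,\qquad\varepsilon_N^2\log\log n\to\infty.$$

*There are two arrays of uniform rv's on $[0,1]$, both with $\phi_N(1)\le\varepsilon_N$, whose empirical processes $L_N$ and $L_N'$ have the same covariance function for every $N$, and such that*

(a) *$G_N\to_{\mathcal L}W^0$ and $L_N'\to_{\mathcal L}W^0$ in $D$;*

(b) *the finite-dimensional distributions of $L_N$ converge to those of $W^0$;*

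(c) *for an absolute constant $\gamma>0$,*

$$P\Big(\sup_t|L_N(t)|>\exp\big\{\gamma\varepsilon_N(\log\log n)^{1/2}\big\}\Big)\to1.$$

The rows are built from blocks in which the variance of one sum is first raised over many scales and then lowered over a few. Lowering the variance makes the Gaussian approximation to that sum small, but leaves its large deviations too likely. Altering variances through small correlations at many scales is familiar from ρ-mixing counterexamples such as Bradley's [3]. Here the dependence must also be small conditionally on every possible past.

*The blocks.* Fix an integer $M\ge1$ and a subinterval of $(0,1]$ of length $1/M$. Let $h$ equal $1$ on its left half, $-1$ on its right half and $0$ elsewhere, the halves being open on the left and closed on the right. Put

$$T(t)=M\int_0^th(x)\,dx,\qquad f(z)=\max(-1,\min(z,1)).$$

Thus $T$ is a tent function of height $\frac12$ on the subinterval. Fix $r_1,\dots,r_J$ with $|r_j|\le1/100$ and $\sum r_j^2\le1$.

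A block of level $0$ consists of $M$ independent uniform rv's. The *score* of a block is the sum of $Y_i=h(X_i)$ over the block. Let $\sigma_j^2$ be the variance of the score at level $j$, so that $\sigma_0=1$. A block of level $j$ consists of two consecutive blocks of level $j-1$, with scores $S'$ and $S''$. Their joint law has density

$$1+r_jf(S'/\sigma_{j-1})f(S''/\sigma_{j-1})\tag{15}$$

with respect to the product of their laws.

By induction, the law of $(Y_i)$ in a block is invariant under a simultaneous change of all signs. So $Ef(S'/\sigma_{j-1})=0$. Hence (15) is a probability density, and it preserves the law of each half. In particular every $X_i$ is uniform.

**LEMMA 4.** (a) *There are $\kappa_j\in[1/100,1]$ with $\sigma_j^2=2\sigma_{j-1}^2(1+r_j\kappa_{j-1}^2)$. A score of level $j$ exceeds $\sigma_j/2$ with probability at least $1/43$.*

(b) *For distinct indices $i,i'$ in a block,*

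$$\operatorname{Cov}\big(I(X_i\le s),I(X_{i'}\le t)\big)=T(s)T(t)\,EY_iY_{i'}.$$

(c) *A block of level $J$ has $\phi(1)\le K_1(\sum r_j^2)^{1/2}$, where $K_1\ge1$ is absolute.*

**PROOF.** (a) Let $\zeta_j$ be a score of level $j$ divided by $\sigma_j$. The variance recursion follows from (15), with $\kappa_j=E\zeta_jf(\zeta_j)\in[0,1]$. In particular $\sigma_j^2\ge1.98\,\sigma_{j-1}^2$. We claim that

$$E\cosh\zeta_j\le2.\tag{16}$$

At level $0$ the left side is $(1+(\cosh1-1)/M)^M<2$. Suppose (16) holds at level $j-1$, and put $\lambda=\sigma_{j-1}/\sigma_j$. The power series of $\cosh$ gives

$$E\cosh(\lambda\zeta_{j-1})\le1+\lambda^2/2+\lambda^4(2-3/2)<1.39.$$

By symmetry and (15), $E\cosh\zeta_j\le1.01(1.39)^2<2$. This proves (16).

It follows that $E\zeta_j^4\le12$. The Paley–Zygmund inequality gives $P(|\zeta_j|>\frac12)\ge3/64$. Hence $\kappa_j\ge3/256$ and $P(\zeta_j>\frac12)\ge3/128$, which proves (a).

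(b) If $i$ and $i'$ lie in the same block of level $0$, both sides vanish. Otherwise let the smallest block containing both have level $j$, and let $\zeta',\zeta''$ be the normalized scores of the halves containing $i$ and $i'$. For bounded $g,g'$, (15) gives

$$\operatorname{Cov}(g(X_i),g'(X_{i'}))=r_j\,E[g(X_i)f(\zeta')]\,E[g'(X_{i'})f(\zeta'')].\tag{17}$$

The density of a block depends only on its $Y$'s. So the conditional probability of $\{X_i\le s\}$ given the $Y$'s is $T(s)Y_i$ plus an even function of $Y_i$. By sign symmetry,

$$E[I(X_i\le s)f(\zeta')]=T(s)E[Y_if(\zeta')],$$

and likewise for $i'$. Now compare (17) for indicators with (17) for $g=g'=h$.

(c) Cut the block after an index $s$. The future consists of the remainder of the level $0$ block containing $s$, followed by complete blocks of distinct levels $l<J$. Call these the future pieces, and assign level $0$ to the remainder. Let $Q$ be the product of their marginal laws.

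The density of the whole block is the product of the factors (15) over all its sub-blocks of positive level. Hence, for any fixed past, the conditional law of the future has density $e^\Lambda/E_Qe^\Lambda$ with respect to $Q$. Here $\Lambda$ is the sum of the logarithms of the $J$ factors belonging to the sub-blocks that contain $s$.

Change the score of a future piece of level $l$ by $z\sigma_l$. This affects only the factors of levels $j>l$. It changes the logarithm of the $j$th by at most $2|r_j||z|\sigma_l/\sigma_{j-1}$. So $\Lambda$ changes by at most $\rho_l|z|$, where

$$\rho_l=2\sum_{j>l}|r_j|(3/4)^{j-1-l}\le0.08.$$

By Young's inequality, $\sum_l\rho_l^2\le64\sum r_j^2$.

Under $Q$, reveal the future pieces one at a time. The martingale difference $d$ of $\Lambda$ belonging to a piece with score $\zeta\sigma_l$ satisfies $|d|\le\rho_l(|\zeta|+1)$. Here $\zeta$ is independent of the earlier pieces, and $E\cosh\zeta\le2$ by (16). The computation at level $0$ gives the same bound for the remainder. Since $e^{2d}\le1+2d+2d^2e^{2|d|}$, the conditional mean of $e^{2d}$ is at most $1+K\rho_l^2$. Therefore

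$$E_Qe^{2(\Lambda-E_Q\Lambda)}\le\exp\Big(K\sum r_j^2\Big).$$

By Jensen's inequality, $E_Qe^{\Lambda-E_Q\Lambda}\ge1$. As $\sum r_j^2\le1$, it follows that

$$E_Q\big(e^\Lambda/E_Qe^\Lambda-1\big)^2\le K\sum r_j^2.$$

So for every past, the conditional law of the future is within $K(\sum r_j^2)^{1/2}$ of $Q$ in total variation. By averaging, so is the unconditional law. This proves (c). ∎

**PROOF OF THEOREM 3.** We suppress $N$ and take it large. The finitely many remaining rows may be taken to consist of independent rv's.

*Choice of parameters.* Put

$$J_2=\lfloor\tfrac1{10}\log_2\log n\rfloor,\qquad k=2^{J_2},\qquad M=\lceil e^{5k}\rceil.$$

Let $J_1$ be the largest integer with $M^2k2^{J_1}\le n/2$, and put $J=J_1+J_2$. Then $\log M\le6k\le6(\log n)^{1/10}$ and $J_1\sim\log_2n$.

For $b=1,\dots,M$, let $h_b$ and $T_b$ belong to the interval $((b-1)/M,b/M]$. The row begins with $n-M^22^J\ge n/2$ independent uniform rv's. These are followed by $M$ blocks of level $J$, the $b$th built from $h_b$. The blocks are independent of one another and of the initial segment. In each block take

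$$r_j=a_1\quad(j\le J_1),\qquad r_j=-a_2\quad(J_1<j\le J),\qquad a_2=\frac{\varepsilon}{2K_1J_2^{1/2}},$$

where $a_1\in[0,(\log n)^{-4/5}]$ is still to be chosen. A cut splits at most one block, so Lemma 4(c) gives

$$\phi_N(1)\le K(\log n)^{-3/10}+\varepsilon/2\le\varepsilon.$$

Define $\omega$ by $\omega^{-4}=(1-10^{-4}a_2)^{J_2}$. Then $\omega^2\le k$, and for an absolute $\gamma>0$

$$\omega\ge\exp\{2\gamma\varepsilon(\log\log n)^{1/2}\}\to\infty.\tag{18}$$

By induction on the level, $\sigma_{J_1}^2$ is continuous in $a_1$. At $a_1=0$ it equals $2^{J_1}\le n/k^2$. At $a_1=(\log n)^{-4/5}$, Lemma 4(a) shows that it is at least

$$\frac{n}{4M^2k}\big(1+10^{-4}(\log n)^{-4/5}\big)^{J_1}\ge n.$$

The last inequality holds because the logarithm of the second factor has order $(\log n)^{1/5}$. We may therefore choose $a_1$ so that

$$\sigma_{J_1}^2=n\omega^2/k^2.\tag{19}$$

Lemma 4(a) then gives

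$$2^J\le\sigma_{J_1}^2\le\sigma_J^2\le k\omega^{-4}\sigma_{J_1}^2=\frac{n}{k\omega^2}.\tag{20}$$

*The Gaussian counterpart.* In a block of level $J$ we have $\sum EY_i^2=2^J$. So by Lemma 4(b),

$$EL_N(s)L_N(t)=\min(s,t)-st+\frac{\sigma_J^2-2^J}{n}\sum_{b=1}^MT_b(s)T_b(t).\tag{21}$$

Thus $G_N$ has the law of $W^0+n^{-1/2}(\sigma_J^2-2^J)^{1/2}\sum\xi_bT_b$, where the $\xi_b$ are standard normal and independent of each other and of $W^0$. The tents $T_b$ do not overlap. By (20), the expected supremum norm of the second term is at most

$$K(\sigma_J^2\log M/n)^{1/2}\le K/\omega\to0.\tag{22}$$

Hence $G_N\to_{\mathcal L}W^0$. Corollary 1 with $m=1$ now gives (b).

*The empirical process.* Let $S_b$ be the score of the $b$th block. This block consists of $k$ blocks of level $J_1$. Their joint density with respect to the product of their laws is at least $0.99^{k-1}$. By Lemma 4(a), all $k$ of their scores exceed $\sigma_{J_1}/2$ with probability at least $(0.99/43)^k\ge e^{-4k}$. On that event, (19) gives $S_b>\omega n^{1/2}/2$. By independence of the $M$ blocks,

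$$P\big(\max_bS_b\le\omega n^{1/2}/2\big)\le\exp(-Me^{-4k})\le\exp(-e^k)\to0.$$

Let $R_b$ be the sum of $h_b(X_i)$ over the indices outside the $b$th block. For $b'\ne b$, the tent $T_{b'}$ vanishes on $[(b-1)/M,b/M]$. So by Lemma 4(b) the terms of $R_b$ are uncorrelated, and $ER_b^2\le n/M$. Hence

$$P\big(\max_b|R_b|>\omega n^{1/2}/4\big)\le16/\omega^2\to0.$$

Finally,

$$n^{-1/2}(S_b+R_b)=2L_N\Big(\frac{b-1/2}{M}\Big)-L_N\Big(\frac{b-1}{M}\Big)-L_N\Big(\frac bM\Big).$$

Therefore $P(\sup|L_N|>\omega/16)\to1$. With (18), this gives (c).

*The second array.* Use the same construction with $r_j=a_1'$ for $j\le J_1$ and $r_j=0$ for $j>J_1$. As $a_1'$ runs over $[0,(\log n)^{-4/5}]$, the variance of the level $J$ score takes every value in $[2^J,n]$. By (20) we can make it equal to the $\sigma_J^2$ of the first array. The two covariance functions (21) then coincide.

The new array has $\phi_N(1)\le K(\log n)^{-3/10}\le\varepsilon$. Theorem 2 with $m_N=1$ gives $L_N'\to_{\mathcal L}W^0$. ∎

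**NOTE 4.** Take the score $S$ of one block of the first array, with $p=k$ and $m=\eta=1$. Then $\|S\|_p\ge e^{-4}\omega n^{1/2}/2$, while $p^{1/2}\|S\|+p\eta\le2n^{1/2}/\omega$. The ratio tends to infinity, and $\log p$ has the order of $\log\log n$. So the factor $p^{K\varepsilon^2}$ in (8) cannot be replaced by a constant once $\varepsilon^2\log p\to\infty$, however slowly.

**COROLLARY 2.** *Let $\phi$ be a nonnegative nonincreasing function on the positive integers. The following are equivalent.*

(a) *$\phi(i)=O((\log\log i)^{-1/2})$.*

(b) *For every array with $\phi_N\le\phi$ and weights satisfying (2), (3) implies (4).*

(c) *For every sequence of uniform rv's, not necessarily stationary, with mixing coefficients at most $\phi$, the ordinary empirical processes converge to $W^0$ whenever their Gaussian counterparts do.*

**PROOF.** Theorem 2 with $m_N=\lceil n^{1/4}\rceil$ shows that (a) implies (b), and (c) is a special case of (b).

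Suppose (a) fails. Choose $n_N$ with

$$\phi(n_N)^2\log\log n_N\to\infty,\qquad n_1+\dots+n_{N-1}\le n_N^{1/2}.$$

Put $\varepsilon_N=\min(\phi(n_N),(\log\log n_N)^{-1/4})$. Take the rows of the first array of Theorem 3, discarding the finitely many exceptional ones. Make them independent of one another and write them consecutively as one sequence.

A cut splits at most one row, and that row contributes to the mixing coefficient at lag $i$ only if $n_N>i$. In that case $\varepsilon_N\le\phi(n_N)\le\phi(i)$. So the sequence has coefficients at most $\phi$.

At the end of row $N$, the earlier rows contribute at most $1$ to the supremum of the normalized empirical process. By Theorem 3(c), the empirical processes are not tight.

It remains to consider the Gaussian counterpart $G^{(l)}$ for the first $l$ observations, for arbitrary $l$. By Lemma 4(b) its covariance is

$$\min(s,t)-st+l^{-1}\sum e_{Nb}T_{Nb}(s)T_{Nb}(t).$$

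The sum runs over the top-level blocks that have begun by time $l$, and $e_{Nb}$ is the sum of $EY_iY_{i'}$ over distinct observed indices in block $b$ of row $N$. The first half of each row contains no such blocks, so only rows with $n_N\le2l$ occur.

An initial segment of a block is a union of sub-blocks of distinct levels and part of a block of level $0$. Its score therefore has norm at most $1+\sum_{j\le J}\sigma_j\le K\sigma_J$. With (20), this gives $|e_{Nb}|\le K\sigma_J^2$, where $\sigma_J$ is that of row $N$.

Separate the terms according to the sign of $e_{Nb}$. Then $G^{(l)}+R^-$ has the law of $W^0+R^+$, with independent summands on each side. Here $R^\pm$ is the sum of $l^{-1/2}|e_{Nb}|^{1/2}\xi_{Nb}T_{Nb}$ over the terms of the indicated sign, and the $\xi_{Nb}$ are independent standard normal rv's. As in (22),

$$E\sup_t|R^\pm(t)|\le K\sum_{N:\,n_N\le2l}(n_N/l)^{1/2}\omega_N^{-1}.$$

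This tends to zero as $l\to\infty$, because $n_N$ grows at least geometrically and $\omega_N\to\infty$. Hence $G^{(l)}\to_{\mathcal L}W^0$, and (c) fails. ∎
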